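\documentclass[reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dab}{{}^{ab}_{\;0}D_{t}^{\alpha}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Optimal control of the ABC thermistor problem]{%
Optimal control of the ABC thermistor problem: short proofs
under additional hypotheses and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We revisit the theorem of Sidi Ammi and Torres on the existence of an
optimal heat transfer coefficient for a nonlocal thermistor problem with
the ABC time derivative. As stated, the theorem is false: for every order
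$\alpha\in(0,1)$ there are smooth one-dimensional data such that, on short
time intervals, each control has a unique state and no control is optimal.
We give short proofs of corrected statements. If the Lipschitz bound of the
source is less than the value of the kernel at zero, an optimum exists among
time-independent controls. If the initial temperature is bounded and the
conductivity has a Lipschitz derivative, an optimum exists among all
admissible controls, provided that $\alpha$ is close to one or the data are small.
\end{abstract}

\maketitle

% ---------------------------------------------

\section{Introduction}
\label{sec:1}

Fractional derivatives with bounded kernels have been proposed as models of
memory in heat conduction. One of them is the Atangana--Baleanu--Caputo (ABC)
derivative $\Dab$, $0<\alpha<1$, whose kernel is a Mittag-Leffler function
\cite{AB}. Sidi Ammi and Torres \cite{ST19} used it in the nonlocal
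thermistor problem
\begin{equation}
\label{eq:state}
\begin{aligned}
\Dab u-\Delta u&=g(u):=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}
&&\text{in } Q_T=\Omega\times(0,T),\\
\partial_\nu u+\beta u&=0 &&\text{on } S_T=\partial\Omega\times(0,T),\\
u(0)&=u_0 &&\text{in } \Omega.
\end{aligned}
\end{equation}
Here $\Omega\subset\mathbb{R}^N$ is a smooth bounded domain, $\lambda>0$,
$u$ is the temperature, and $f$ is the electrical conductivity. The control
is the heat transfer coefficient $\beta$, and the cost is
\[
J(\beta)=\int_{Q_T}u\,dx\,dt+\int_{S_T}\beta^2\,ds\,dt .
\]
Their main result \cite[Theorem 8]{ST19} asserts that $J$ attains its minimum
under the constraint $0<m\le\beta\le M$, whenever $u_0\in L^2(\Omega)$ and $f$
is Lipschitz and lies between two positive constants.

Boundary control of thermistors without memory is studied in \cite{HLP,ST12},
and distributed control of the linear ABC diffusion equation in \cite{DMA}.
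For \eqref{eq:state} we know of no argument other than that of \cite{ST19}.
It combines the spectral method of \cite{DMA} with the scheme of \cite{ST12},
which needs the states of a minimizing sequence to be relatively compact in
$L^2(Q_T)$. However, an integration by parts turns $\Dab$ into an operator of
order zero \cite[Section 6.1]{DGGS}, so it supplies no compactness in time.
The restrictions that bounded kernels place on initial data are known
\cite{Stynes,DGGS}. We have not found their effect on the existence of
optimal controls discussed.

Our aim is a simpler proof of the existence theorem. \emph{We do not prove it
at its stated strength, because at that strength it is false}
(Theorem~\ref{thm:counter}). Keeping the assumptions of \cite{ST19}, we prove
that an optimal control exists in each of the following situations.
\begin{itemize}
\item The inequality (H5) below holds, and the controls do not oscillate in
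time; for instance, they are time-independent (Theorem~\ref{thm:A}).
\item All controls are allowed, $u_0$ is bounded, $f'$ is Lipschitz, and
either $\alpha$ is close to $1$ or $\lambda+\|u_0\|_\infty$ is small
(Theorem~\ref{thm:B}).
\end{itemize}
The simplification comes from reading \eqref{eq:state} as an elliptic equation
with memory. The contraction principle gives the state, and a single stability
estimate, \eqref{eq:stab}, handles the passages to the limit. No Galerkin
scheme, eigenfunction series or Aubin--Lions lemma is needed. The tools are
classical: Bielecki's weighted norms \cite{Bielecki} and the adjoint method
\cite{Troltzsch}. The counterexample uses the chattering mechanism of Bolza and
Young \cite{Young} and the energy of a kernel of positive type
\cite[Chapter 16]{GLS}. No result of \cite{ST19} is used.

Section~\ref{sec:2} fixes the setting and Section~\ref{sec:3} solves the state
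equation. Section~\ref{sec:4} contains the existence theorems and
Section~\ref{sec:5} the optimality conditions. The counterexample, on which
none of these depends, is in Section~\ref{sec:6}.

% ---------------------------------------------

\section{Preliminary results}
\label{sec:2}

Given $0<m\le M$, the admissible controls are
\[
U_M=\{\beta\in L^\infty(S_T):\ m\le\beta\le M\}.
\]
In \cite{ST19} they are written as functions on $Q_T$, but only their values
on $S_T$ enter the problem. We put $H=L^2(\Omega)$, with product
$(\cdot,\cdot)$, $V=H^1(\Omega)$ and $X=L^2(0,T;V)$. The norms of $L^2(Q_T)$
and $L^2(S_T)$ are $\|\cdot\|_2$ and $\|\cdot\|_S$, and
$\langle\cdot,\cdot\rangle$ is the product of $L^2(Q_T)$, extended to
$X^*\times X$. The trace $\tau:V\to L^2(\partial\Omega)$ is compact, hence so
is $\tau^*:L^2(\partial\Omega)\to V^*$, and
\begin{equation}
\label{eq:trace}
\|\tau v\|_{L^2(\partial\Omega)}^2\le c\|v\|_H\|v\|_V
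\end{equation}
(see \cite[Section 1.5.1]{Grisvard}). We often omit $\tau$ in boundary terms.
The letter $c$ denotes constants whose value may vary.

The ABC derivative is $\Dab u=k*u'$, where $*$ is convolution on $(0,t)$ and
\[
k(t)=\frac{B(\alpha)}{1-\alpha}E_{\alpha,\theta}(-\gamma t^\alpha),\qquad
E_{\alpha,\theta}(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(\alpha j+\theta)},
\]
with $\gamma=\alpha/(1-\alpha)$ and $B(\alpha)=1-\alpha+\alpha/\Gamma(\alpha)$.
The usual choice is $\theta=1$, while \cite{ST19} prints $\theta=\alpha$.
Everything below holds for both. Set
\[
a=k(0),\qquad h=-k'.
\]
For $\theta\ge\alpha$ the function $E_{\alpha,\theta}(-x)$ is completely
monotone \cite{Miller}, and composition with $\gamma t^\alpha$ preserves this
property \cite[XIII.4]{Feller}. Thus $k$ and $h$ are completely monotone and
$h\in L^1(0,\infty)$. The series gives $h(t)\sim h_0t^{\alpha-1}$ as $t\to0$,
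with $h_0>0$. The Laplace transforms satisfy
$\widehat h(\rho)=a-\rho\widehat k(\rho)$. The adjoint of $v\mapsto h*v$ is
$(h\star v)(t)=\int_t^Th(s-t)v(s)\,ds$.

The hypotheses of \cite{ST19} are the following, the last being used there
only for the optimality conditions:
\begin{itemize}
\item[(H1)] $f:\mathbb{R}\to\mathbb{R}$ is Lipschitz;
\item[(H2)] $0<c_1\le f\le c_2$ for some constants $c_1,c_2$;
\item[(H3)] $u_0\in H$;
\item[(H4)] $f\in C^1(\mathbb{R})$.
\end{itemize}
By (H1) and (H2), $0<g\le G:=\lambda c_2/(c_1|\Omega|)^2$ and
\[
|g(y)-g(z)|\le\frac{\lambda\Lip f}{(c_1|\Omega|)^2}
\Big(|y-z|+\frac{2c_2}{c_1|\Omega|}\int_\Omega|y-z|\,dx\Big).
\]
So $g$ is Lipschitz on $H$ and on $L^\infty(\Omega)$, with the constant $L$
that appears in our additional hypothesis:
\begin{itemize}
\item[(H5)] $\displaystyle L:=\frac{\lambda\Lip f}{(c_1|\Omega|)^2}
\Big(1+\frac{2c_2}{c_1}\Big)<a$.
\end{itemize}
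Since $a\to\infty$ as $\alpha\to1$, any given data satisfy (H5) for $\alpha$
close to $1$. Under (H4), with $I=\int_\Omega f(u)\,dx$, the G\^ateaux
derivative of $g:H\to H$ and its adjoint are
\begin{equation}
\label{eq:gprime}
\begin{aligned}
g'(u)w&=\frac{\lambda}{I^2}\Big(f'(u)w-\frac{2f(u)}{I}\int_\Omega f'(u)w\,dx\Big),\\
g'(u)^*p&=\frac{\lambda f'(u)}{I^2}\Big(p-\frac2I\int_\Omega f(u)p\,dx\Big).
\end{aligned}
\end{equation}
Both have norm at most $L$ on $H$ and on $L^\infty(\Omega)$.

If $u\in H^1(0,T;H)$ and $u(0)=u_0$, integration by parts gives
\[
\Dab u=au-h*u-ku_0 .
\]
The right-hand side contains the initial datum and makes sense for every
$u\in X$. We insert it into the weak formulation of \cite{ST19}.

\begin{definition}
\label{def:weak}
A weak solution of \eqref{eq:state}, or state, is a function $u\in X$ such
that, for almost every $t$ and all $v\in V$,
\[
a(u,v)+(\nabla u,\nabla v)+\int_{\partial\Omega}\beta uv\,ds
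=(ku_0+h*u+g(u),v).
\]
\end{definition}

\begin{remark}
Every solution in $X\cap H^1(0,T;H)$ with $u(0)=u_0$ is a weak solution, but
one cannot insist on this regularity. It implies $\Dab u(t)\to0$ as $t\to0$,
and hence $-\Delta u_0=g(u_0)$; see \cite{Stynes} and \cite[Theorem 4.1]{DGGS}.
For $u_0=0$ no control would then have a state, and \cite[Theorem 8]{ST19}
would fail trivially.
\end{remark}

For $0\le b\in L^\infty(\partial\Omega)$ and $F\in V^*$, let $y=R_bF\in V$ be
the Lax--Milgram solution of
\[
a(y,v)+(\nabla y,\nabla v)+\int_{\partial\Omega}byv\,ds=F(v),\qquad v\in V.
\]
Testing with $(y-C/a)^+$ shows that $F\le C$ implies $ay\le C$, for $F\in H$
and any constant $C\ge0$. So $R_b$ preserves positivity and, testing also with $y$,
\begin{equation}
\label{eq:R}
a\|R_bF\|_\infty\le\|F\|_\infty,\qquad a\|R_bF\|_H\le\|F\|_H .
\end{equation}
For $\beta\in U_M$, the Lax--Milgram lemma in $X$ gives a symmetric
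isomorphism $R_\beta:X^*\to X$, which acts as $R_{\beta(t)}$ at almost every
time. Definition~\ref{def:weak} now reads
\begin{equation}
\label{eq:A}
\mathcal{A}_\beta u:=R_\beta^{-1}u-h*u-g(u)=ku_0 .
\end{equation}
Note that $\mathcal{A}_{\beta+\delta}u=\mathcal{A}_\beta u+\tau^*(\delta u)$.

% ---------------------------------------------

\section{Existence and uniqueness for \eqref{eq:A}}
\label{sec:3}

Under (H5), we choose $\rho>0$ so large that
\[
\kappa:=a-L-\widehat h(\rho)>0,\qquad\text{and we set}\qquad
K=\frac{e^{2\rho T}}{\min(\kappa,1)}.
\]

\begin{theorem}
\label{thm:state}
Assume (H1)--(H3) and (H5). Each $\beta\in U_M$ has exactly one state
$u(\beta)$, and
\begin{equation}
\label{eq:stab}
\|y-z\|_X\le K\|\mathcal{A}_\beta y-\mathcal{A}_\beta z\|_{X^*}
\qquad\text{for all } y,z\in X.
\end{equation}
If $u_0$ is bounded, then $\|u(\beta)\|_\infty\le\|u_0\|_\infty+KG$.
\end{theorem}

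\begin{proof}
Give $L^2(Q_T)$ the norm $\|e^{-\rho t}u\|_2$. By Young's inequality,
convolution with $h$ then has norm at most $\widehat h(\rho)$. By \eqref{eq:R},
the map $u\mapsto R_\beta(ku_0+h*u+g(u))$ is a contraction with ratio
$(\widehat h(\rho)+L)/a<1$. Its fixed point is the state. For $w=y-z$, the
same bounds give
\[
\langle\mathcal{A}_\beta y-\mathcal{A}_\beta z,e^{-2\rho t}w\rangle
\ge\kappa\|e^{-\rho t}w\|_2^2+\|e^{-\rho t}\nabla w\|_2^2\ge K^{-1}\|w\|_X^2,
\]
which proves \eqref{eq:stab}. Finally, $k+h*1=a$ and
$\widehat h(\rho)+\kappa\le a$, so by \eqref{eq:R} the contraction preserves
the closed set $\{|u|\le\|u_0\|_\infty+Ge^{\rho t}/\kappa\}$.
\end{proof}

Applying \eqref{eq:stab} to $\mathcal{A}_{\beta+\delta}$ and two states, we obtain
\begin{equation}
\label{eq:lip}
\|u(\beta+\delta)-u(\beta)\|_X\le K\|\tau^*(\delta\,u(\beta))\|_{X^*},
\qquad \beta,\ \beta+\delta\in U_M .
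\end{equation}

\begin{remark}
\label{rem:nonunique}
Hypotheses (H1)--(H4) alone do not determine the state. Take $\Omega=(-1,1)$,
$\lambda=4$, $\beta=1$, $u_0=0$, and let $z$ be the state for $f\equiv1$, that
is, for $g\equiv1$. It is bounded, and $z\ge R_11$, which has a positive
minimum (see \eqref{eq:pstar}). Choose $n$ with $n\inf z>\sup z$, and a smooth
monotone $f$ equal to $1$ below $\sup z$ and to $1/n$ above $n\inf z$. Then
$g(z)=1$ and $g(nz)=n$, so $z$ and $nz$ are both states.
\end{remark}

% ---------------------------------------------

\section{Existence of an optimal control}
\label{sec:4}

The first result keeps the regularity assumed in \cite{ST19} and restricts
the way in which the controls depend on time.

\begin{theorem}
\label{thm:A}
Assume (H1)--(H3) and (H5). Let $U\subset U_M$ be nonempty, and suppose that
every sequence in $U$ has a subsequence $(\beta_n)$ such that, for some
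$\beta\in U$ and almost every $t$, $\beta_n(t)\to\beta(t)$ weakly-star in
$L^\infty(\partial\Omega)$. Then $J$ attains its minimum on $U$.
\end{theorem}

By the Banach--Alaoglu theorem, this applies to the time-independent controls,
and to the controls that are constant in time on each interval of a fixed
finite partition of $(0,T)$.

\begin{proof}
Take a minimizing sequence that converges to $\beta$ in this sense, and let
$u=u(\beta)$. For almost every $t$, $(\beta_n(t)-\beta(t))u(t)\rightharpoonup0$
in $L^2(\partial\Omega)$. Its image under the compact operator $\tau^*$ tends
to $0$ in $V^*$, with norm at most $c\|u(t)\|_V$. By dominated convergence and
\eqref{eq:lip}, $u(\beta_n)\to u$ in $X$. Also $\beta_n\rightharpoonup\beta$
in $L^2(S_T)$, so $J(\beta)\le\liminf J(\beta_n)$.
\end{proof}

The second result allows all controls. An oscillation of the control may now
lower $\int_{Q_T}u$, and we show that it costs more than it gains.

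\begin{theorem}
\label{thm:B}
Assume (H1)--(H4), with $f'$ Lipschitz and $u_0\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(i)] There is $\alpha_0<1$, depending on the other data, such that for
$\alpha_0<\alpha<1$ hypothesis (H5) holds and $J$ attains its minimum on $U_M$.
\item[(ii)] For every $\alpha\in(0,1)$ there is $\varepsilon_0>0$, depending on
$\alpha,\Omega,T,f$, such that for $\lambda+\|u_0\|_\infty<\varepsilon_0$
hypothesis (H5) holds and $J$ has exactly one minimizer on $U_M$.
\end{enumerate}
\end{theorem}

The proof uses the adjoint state.

\begin{lemma}
\label{lem:adjoint}
Assume (H1)--(H5), and let $\beta\in U_M$, $u=u(\beta)$. The equation
$p=R_\beta(1+h\star p+g'(u)^*p)$ has a unique bounded solution $p\in X$. It
satisfies $\|p\|_\infty\le K$ and
\begin{equation}
\label{eq:dual}
\int_{Q_T}w\,dx\,dt=\langle R_\beta^{-1}w-h*w-g'(u)w,\ p\rangle,\qquad w\in X.
\end{equation}
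\end{lemma}

\begin{proof}
In the norm $\|e^{-\rho(T-t)}p\|_\infty$, the right-hand side of the equation
is a contraction with ratio $1-\kappa/a$, and the image of $0$ has norm at most
$1/a$. So the fixed point has norm at most $1/\kappa$. Testing its equation
with $w$ gives \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Suppose for the moment that (H5) holds. Let $\beta,\beta+\delta\in U_M$ have
states $u$ and $u+w$. Subtracting their equations,
\[
R_\beta^{-1}w-h*w-g'(u)w=r-\tau^*(\delta(u+w)),\qquad r:=g(u+w)-g(u)-g'(u)w .
\]
Here $\|r\|_{L^1(Q_T)}\le c\|w\|_2^2$. Indeed, $|f(u+w)-f(u)-f'(u)w|\le cw^2$,
and $\phi\mapsto\phi/(\int_\Omega\phi)^2$ has bounded first and second
derivatives on the convex set $\{c_1\le\phi\le c_2\}\subset L^1(\Omega)$. By
\eqref{eq:dual},
\begin{equation}
\label{eq:gap}
J(\beta+\delta)\ge J(\beta)+\int_{S_T}(2\beta-up)\delta+\|\delta\|_S^2
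-cK\big(\|\delta\|_S\|w\|_X+\|w\|_X^2\big),
\end{equation}
where $c$ depends only on $\Omega$, $f$ and an upper bound for $\lambda$.

(i) Take $\rho=L+2$. The substitution $t=\gamma^{-1/\alpha}s$ gives
\[
\widehat k(\rho)=\frac{B(\alpha)\gamma^{-1/\alpha}}{1-\alpha}
\int_0^\infty E_{\alpha,\theta}(-s^\alpha)e^{-\rho\gamma^{-1/\alpha}s}\,ds .
\]
As $\alpha\to1$, the prefactor tends to $1$ and the nonnegative integrand to
$e^{-s}$. By Fatou's lemma, $\kappa=\rho\widehat k(\rho)-L\ge1$ for $\alpha$
close to $1$. For such $\alpha$, (H5) holds, $a\ge1$, and $K$ and
$\|u\|_\infty$ are bounded independently of $\alpha$ and $\beta$. The
constants $c$ below are therefore independent of $\alpha$.

Fix such an $\alpha$. As $U_M$ is weakly compact in $L^2(S_T)$, there is a
minimizing sequence $\beta_n=\beta+\delta_n$ with $\beta\in U_M$ and
$\delta_n\rightharpoonup0$. Let $u=u(\beta)$, $w_n=u(\beta_n)-u$, and let
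$z_n=-R_0\tau^*(\delta_nu)$, where $R_0$ is $R_b$ for $b=0$. By
\eqref{eq:trace}, the quantity $e_n^2=a\|z_n\|_2^2+\|\nabla z_n\|_2^2$ satisfies
\[
e_n^2\le c\|\delta_n\|_S\|z_n\|_S\le ca^{-1/4}\|\delta_n\|_S\,e_n,
\qquad\text{so}\qquad \|z_n\|_X\le ca^{-1/4}\|\delta_n\|_S .
\]
Since $\delta_nu$ is uniformly bounded and weakly null,
$(h*(\delta_nu))(t)\rightharpoonup0$ in $L^2(\partial\Omega)$ for each $t$,
with a uniform bound. Compactness of $\tau^*$ and dominated convergence give
$h*z_n=-R_0\tau^*(h*(\delta_nu))\to0$ in $X$. Now
\[
\mathcal{A}_{\beta_n}(u+z_n)-\mathcal{A}_{\beta_n}(u+w_n)
=\tau^*(\beta_nz_n)-h*z_n-g(u+z_n)+g(u),
\]
so \eqref{eq:stab} yields $\|w_n\|_X\le ca^{-1/4}\|\delta_n\|_S+o(1)$. By
\eqref{eq:gap},
\[
J(\beta_n)\ge J(\beta)+(1-ca^{-1/4})\|\delta_n\|_S^2+o(1).
\]
For $\alpha$ close to $1$ we have $ca^{-1/4}\le1$, and $\beta$ is optimal.

(ii) Take $\rho$ with $\widehat h(\rho)\le a/4$. For small $\lambda$ we have
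$L\le a/2$, so (H5) holds and $K$ stays bounded. By \eqref{eq:lip} and
Theorem~\ref{thm:state}, $\|w\|_X\le c(\lambda+\|u_0\|_\infty)\|\delta\|_S$.
For small $\varepsilon_0$, \eqref{eq:gap} becomes
\[
J(\beta+\delta)\ge J(\beta)+\int_{S_T}(2\beta-up)\delta+\tfrac12\|\delta\|_S^2 .
\]
Hence $J$ is strictly convex and weakly lower semicontinuous on the weakly
compact convex set $U_M$.
\end{proof}

% ---------------------------------------------

\section{Optimality conditions}
\label{sec:5}

Estimate \eqref{eq:stab} also gives the differentiability asserted in
\cite[Theorem 9]{ST19}, with strong instead of weak convergence. We add (H5),
without which $u(\beta)$ need not be well defined (Remark~\ref{rem:nonunique}).

\begin{theorem}
\label{thm:diff}
Assume (H1)--(H5). Let $\beta\in U_M$, $u=u(\beta)$, and let
$l\in L^\infty(S_T)$ satisfy $\beta+\varepsilon l\in U_M$ for small
$\varepsilon>0$. As $\varepsilon\downarrow0$, the quotient
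$(u(\beta+\varepsilon l)-u)/\varepsilon$ converges in $X$ to the unique solution of
\begin{equation}
\label{eq:psi}
R_\beta^{-1}\psi-h*\psi-g'(u)\psi=-\tau^*(lu).
\end{equation}
This is the weak form of $\Dab\psi-\Delta\psi=g'(u)\psi$,
$\partial_\nu\psi+\beta\psi+lu=0$, with zero initial datum.
\end{theorem}

\begin{proof}
The contraction argument of Theorem~\ref{thm:state} solves \eqref{eq:psi}
uniquely. Then
\[
\mathcal{A}_{\beta+\varepsilon l}(u+\varepsilon\psi)-ku_0
=\varepsilon^2\tau^*(l\psi)-\big(g(u+\varepsilon\psi)-g(u)-\varepsilon g'(u)\psi\big).
\]
By dominated convergence this is $o(\varepsilon)$ in $X^*$, and
\eqref{eq:stab} gives the result.
\end{proof}

\begin{corollary}
Assume (H1)--(H5). If $\beta$ minimizes $J$ on $U_M$, then its state and
adjoint state solve, in the weak sense, the optimality system
\begin{gather*}
au-h*u-\Delta u=ku_0+g(u),\qquad
ap-h\star p-\Delta p=1+g'(u)^*p\quad\text{in } Q_T,\\
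\partial_\nu u+\beta u=\partial_\nu p+\beta p=0,\qquad
\beta=\min\big(M,\max(m,up/2)\big)\quad\text{on } S_T .
\end{gather*}
\end{corollary}

\begin{proof}
Only the formula for $\beta$ is new. By \eqref{eq:dual} and \eqref{eq:psi},
$\int_{Q_T}\psi=-\int_{S_T}lup$. Hence
$\int_{S_T}(2\beta-up)(\tilde\beta-\beta)\ge0$ for all $\tilde\beta\in U_M$,
which says that $\beta$ is the projection of $up/2$ onto $U_M$.
\end{proof}

% ---------------------------------------------

\section{Nonexistence of an optimal control}
\label{sec:6}

We now show that \cite[Theorem 8]{ST19} fails even when the data are smooth
and the state equation is well posed.

\begin{theorem}
\label{thm:counter}
Let $\alpha\in(0,1)$, $\Omega=(-1,1)$ and $\lambda=4$. There are
$f\in C^\infty(\mathbb{R})$, $u_0\in C^\infty[-1,1]$ and $0<m<M$ such that
(H1)--(H5) hold and, for all sufficiently small $T>0$, $J$ has no minimizer on $U_M$.
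\end{theorem}

We shall arrange that the instantaneous cost has two minimizers, mirror images
of each other, and that the memory term rewards ever faster switching between them.

\subsection{Construction of the data}

A boundary function $b$ is now a vector $(b(1),b(-1))\in\mathbb{R}^2$. Let $f$
be smooth and satisfy (H1), (H2) and (H5). For $b\in(0,\infty)^2$ and $F\in H$,
let $u=\Psi(b,F)$ be the fixed point of the contraction $u\mapsto R_b(F+g(u))$.
We have $V\subset C[-1,1]$, the map $g$ is smooth on $C[-1,1]$, and $R_bg'(u)$
has norm at most $L/a<1$ there. By the implicit function theorem, $\Psi$ is
smooth. Put
\[
\ell(b,F)=(\Psi(b,F),1)+|b|^2,\qquad F_0=au_0 .
\]
The state and the cost of a control $\beta$ then satisfy
\begin{equation}
\label{eq:volterra}
u(t)=\Psi(\beta(t),F(t)),\quad F=F_0+h*(u-u_0),\quad
J(\beta)=\int_0^T\ell(\beta,F)\,dt .
\end{equation}
Differentiating the equation of $u=\Psi(b,F)$, we find that
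$p=\Psi_F(b,F)^*1$ satisfies
\begin{equation}
\label{eq:static}
p=R_b(1+g'(u)^*p),\qquad \nabla_b\ell(b,F)=2b-\tau(up).
\end{equation}
Write $b^+=(M,m)$ and $b^-=(m,M)$, and let $u^\pm,p^\pm$ correspond to $(b^\pm,F_0)$.

\begin{lemma}
\label{lem:data}
There are a smooth $f$ and a smooth even $u_0$ satisfying (H1)--(H5), and
constants $0<m<M$ and $c_0>0$, such that
\begin{enumerate}
\item[(a)] $\ell(b,F_0)-\ell(b^\sigma,F_0)\ge c_0|b-b^\sigma|$ for
$b\in[m,M]^2$, where $b^\sigma$ is a point of $\{b^+,b^-\}$ nearest to $b$;
\item[(b)] $(u^+-u^-,p^+-p^-)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a weight.} Let $R=R_{(1,1)}$, $\omega=\sqrt a$, and
$\chi_\xi=R\tau^*\xi$ for $\xi\in\mathbb{R}^2$. By symmetry of $R$,
$\xi\cdot\tau RF=(\chi_\xi,F)$. The functions $\chi_e=\chi_{(1,1)}$ and
$\chi_o=\chi_{(1,-1)}$ are positive multiples of $\cosh\omega x$ and
$\sinh\omega x$. Put
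\begin{equation}
\label{eq:pstar}
p_*=R1=\frac1a\Big(1-\frac{\cosh\omega x}{\cosh\omega+\omega\sinh\omega}\Big)>0,
\end{equation}
and set $s_0=2/p_*(1)$ and $\tilde p=p_*-\int_\Omega p_*\,dx$.

The function $R\chi_o$ is a nonzero multiple of $x\cosh\omega x$ plus a
multiple of $\sinh\omega x$. Hence the even analytic functions
$\tilde p\chi_e^2$, $\tilde p\chi_o^2$ and $\tilde p\chi_oR\chi_o$ are linearly
independent. Their values at some three points of $(0,1)$ thus form an
invertible matrix. So do their integrals over the sets $E_j=I_j\cup(-I_j)$,
where $I_1,I_2,I_3\subset(0,1)$ are short disjoint closed intervals around
these points. Consequently, by choosing $\mu_1,\mu_2,\mu_3$ in
\[
W=\mu\tilde p,\qquad \mu=\sum_{j=1}^3\mu_j\mathbf{1}_{E_j},
\]
we can prescribe $\int W\chi_e^2$, $\int W\chi_o^2$ and $\int W\chi_oR\chi_o$
at will. We do this so that
\begin{gather}
\label{eq:W1}
\int_\Omega W\chi_oR\chi_o\,dx=0,\\
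\label{eq:W2}
2\,\xi\cdot\zeta+4\,\zeta\cdot\tau\chi_\xi+s_0^2\int_\Omega W\chi_\xi\chi_\zeta\,dx
=\xi_1\zeta_2+\xi_2\zeta_1\qquad(\xi,\zeta\in\mathbb{R}^2).
\end{gather}
Indeed, by parity both sides of \eqref{eq:W2} are diagonal in the basis
$(1,1)$, $(1,-1)$, so \eqref{eq:W2} only prescribes the first two integrals.

\emph{Step 2: the data.} Choose a smooth even $u_*$ with $u_*(1)=s_0$ and
$u_*'(1)=-s_0$, such that $u_*'=0$ on the $I_j$ and $u_*'<0$ elsewhere in
$(0,1]$. Then $E_j=\{u_*=d_j\}$ for some numbers $d_j$. Choose
$\Phi\in C_c^\infty(\mathbb{R})$ with $\Phi(y)=y^2/2$ for
$|y|\le1+s_0\max_{\xi\in[-1,1]^2}\|\chi_\xi\|_\infty$. For small
$\varepsilon>0$ define
\begin{gather*}
f(y)=1+\varepsilon^2\sum_{j=1}^3\mu_j\Phi\Big(\frac{y-d_j}{\varepsilon}\Big),
\qquad au_0=au_*-u_*''-g(u_*),\\
m=1-\varepsilon,\qquad M=1+\varepsilon .
\end{gather*}
Then $f=1+O(\varepsilon^2)$ and $L=O(\varepsilon)$, so (H1)--(H5) hold.
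Moreover, $u_*=R(F_0+g(u_*))$.

\emph{Step 3: expansion in $\varepsilon$.} Let $b=(1,1)+\varepsilon\xi$ with
$\xi\in[-1,1]^2$, and let $u,p$ correspond to $(b,F_0)$. All remainders below
are uniform in $\xi$. We have
\begin{align*}
u-u_*&=R\big(g(u)-g(u_*)\big)-\varepsilon R\tau^*(\xi u),\\
p-p_*&=R\big(g'(u)^*p\big)-\varepsilon R\tau^*(\xi p).
\end{align*}
Since $L=O(\varepsilon)$, both differences are $O(\varepsilon)$ in $C[-1,1]$.
Substituting this back gives
\begin{equation}
\label{eq:uexp}
u=u_*-\varepsilon s_0\chi_\xi+O(\varepsilon^2)\quad\text{in } C[-1,1].
\end{equation}
The bounded function $\Phi'((u-d_j)/\varepsilon)$ therefore equals
$-s_0\chi_\xi+O(\varepsilon)$ on $E_j$, and vanishes at each fixed point outside
$E_j$ once $\varepsilon$ is small. By dominated convergence,
$f'(u)/\varepsilon\to-s_0\mu\chi_\xi$ in $H$. In \eqref{eq:gprime} we have
$\lambda=4$ and $I\to2$, so $g'(u)^*p/\varepsilon\to-s_0W\chi_\xi$ in $H$. Thus
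\begin{equation}
\label{eq:pexp}
p=p_*-\varepsilon\Big(\frac2{s_0}\chi_\xi+s_0R(W\chi_\xi)\Big)+o(\varepsilon)
\quad\text{in } C[-1,1].
\end{equation}
From \eqref{eq:uexp}, \eqref{eq:pexp} and \eqref{eq:W1},
\[
(u^+-u^-,p^+-p^-)=8\varepsilon^2\|\chi_o\|_H^2+o(\varepsilon^2),
\]
which proves (b). From \eqref{eq:static} and \eqref{eq:W2},
\[
\nabla_b\ell(b,F_0)=\varepsilon\big(2\xi+4\tau\chi_\xi+s_0^2\tau R(W\chi_\xi)\big)
+o(\varepsilon)=\varepsilon(\xi_2,\xi_1)+o(\varepsilon).
\]
So $\varepsilon^{-2}\ell(b,F_0)-\xi_1\xi_2$ has Lipschitz constant $o(1)$ as a
function of $\xi$. If $\xi_1\ge\xi_2$, put $y=1-\xi_1$ and $z=1+\xi_2$. Then
$y,z\ge0$, $y+z\le2$, and
\[
\xi_1\xi_2+1=y+z-yz\ge\tfrac12(y+z)\ge\tfrac12|\xi-(1,-1)| .
\]
The case $\xi_1\le\xi_2$ is symmetric. This proves (a) for small
$\varepsilon$, with $c_0=\varepsilon/4$.
\end{proof}

\subsection{The energy of the kernel}

From now on the data are those of Lemma~\ref{lem:data}, and constants are
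independent of $T\le1$ and of the control. Put $\eta=\int_0^Th\,dt$, which tends
to $0$ with $T$. For $v\in L^2(0,T;H)$, and likewise for scalar functions, write
$[v]^2=\langle h*v,v\rangle$. The total variation on $[0,T]$ is denoted by $\Var$.

\begin{lemma}
\label{lem:kernel}
The quantity $[\,\cdot\,]$ is a norm, and
\begin{equation}
\label{eq:energy}
|\langle h*v,w\rangle|\le c[v][w],\qquad [v]\le\sqrt\eta\,\|v\|_2,\qquad
\|h*v\|_2\le c\sqrt\eta\,[v].
\end{equation}
For $\sigma\in L^\infty(0,T)$ and $\phi\in C([0,T];H)$,
\begin{equation}
\label{eq:mult}
[\sigma\phi]\le c\big(\|\phi(T)\|_H+\Var\phi\big)[\sigma].
\end{equation}
\end{lemma}

\begin{proof}
By Bernstein's theorem \cite[XIII.4]{Feller}, $h$ is a positive mixture of the
functions $e^{-st}$, $s>0$. So the continuous function $\re\widehat h(iy)$ is
positive. With $h_y(t)=y^{\alpha-1}h(t/y)$, we have
\[
y^\alpha\widehat h(iy)=\int_0^\infty e^{-it}h_y(t)\,dt\longrightarrow
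h_0\int_0^\infty e^{-it}t^{\alpha-1}dt=h_0\Gamma(\alpha)e^{-i\pi\alpha/2}
\]
as $y\to+\infty$. Here we use dominated convergence on $(0,n)$; since $h_y$
decreases, the tail is at most $2h_y(n)\to2h_0n^{\alpha-1}$, which is small
for large $n$. The limit has positive real part, so
$|\widehat h(iy)|\le c\re\widehat h(iy)$ for all real $y$.

Extend $v$ and $w$ by zero. Plancherel's theorem shows that $[v]$ is the $L^2$
norm of the Fourier transform of $v$ with weight $\re\widehat h(iy)/2\pi$, and
gives the first inequality of \eqref{eq:energy}. The second is Young's
inequality, and the third follows from the first two by duality.

Let $\sigma_t=\sigma\mathbf{1}_{(0,t)}$. Since $h*\sigma_t=h*\sigma$ on $(0,t)$,
we have $[\sigma_t]^2=\langle h*\sigma,\sigma_t\rangle\le c[\sigma][\sigma_t]$,
so $[\sigma_t]\le c[\sigma]$. Now $\phi$ is a uniform limit of step functions
$\phi(T)+\sum_j\phi_j\mathbf{1}_{(0,t_j)}$ with $\sum_j\|\phi_j\|_H\le\Var\phi$.
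The triangle inequality gives \eqref{eq:mult}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

Fix $r>0$ such that $\Psi$ and its first two derivatives are bounded for
$b\in[m,M]^2$ and $\|F-F_0\|_H\le r$. By Theorem~\ref{thm:state} the states are
uniformly bounded. So in \eqref{eq:volterra} we have
$\|F(t)-F_0\|_H\le c\eta\le r$ when $T$ is small, as we assume throughout.

\emph{Step 1: reduction to two values.} Given $\beta\in U_M$, choose a
measurable $\sigma:(0,T)\to\{\pm1\}$ such that $b^{\sigma(t)}$ is nearest to
$\beta(t)$, and put $d=\int_0^T|\beta-b^\sigma|\,dt$. Let $F$ and $F^\sigma$
correspond in \eqref{eq:volterra} to $\beta$ and $b^\sigma$. In $L^1(0,T;H)$ we have
$\|F-F^\sigma\|\le c\eta(d+\|F-F^\sigma\|)$, hence $\|F-F^\sigma\|\le c\eta d$.
By Lemma~\ref{lem:data}(a) and the bound on the mixed derivative of $\ell$,
\[
\ell(\beta,F)-\ell(b^\sigma,F)\ge(c_0-c\eta)|\beta-b^\sigma| .
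\]
Integrating, and using that $\ell$ is Lipschitz in $F$, we obtain
\begin{equation}
\label{eq:round}
J(\beta)-J(b^\sigma)\ge(c_0-c\eta)d\ge0 .
\end{equation}

\emph{Step 2: the averaged system.} Write $\Psi(b^\pm,F)=A_0(F)\pm A_1(F)$. The
reflection $x\mapsto-x$ exchanges $b^+$ and $b^-$, so it commutes with $A_0$ and
anticommutes with $A_1$. Define $\bar F$ and then $q$ by
\[
\bar F=F_0+h*\big(A_0(\bar F)-u_0\big),\qquad
q=1+h\star\big(A_0'(\bar F)^*q\big).
\]
To solve these equations, note that
$\Var(h*v)\le\eta(\|v(0)\|_H+\Var v)$, because $h*v$ is a superposition of
translates of $v$ extended by zero. The same holds for $h\star v$, with $v(T)$
in place of $v(0)$. For small $\eta$, the right-hand sides are thus contractions,
in the uniform norm, of the closed sets of continuous functions, even in $x$, with
$\bar F(0)=F_0$, $\Var\bar F\le r$, and with $q(T)=1$, $\Var q\le1$,
respectively. The fixed points satisfy $\Var\bar F+\Var q\le c\eta$. Put
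\[
\bar u=A_0(\bar F),\qquad Z=A_1(\bar F),\qquad P=A_1'(\bar F)^*q .
\]
As $Z$ is odd in $x$, we have $(q(t),Z(t))=0$. The functions $Z$ and $P$ have
variation $O(\eta)$, and stay within $O(\eta)$ of $Z_0=(u^+-u^-)/2$ and
$P_0=(p^+-p^-)/2$. By \eqref{eq:mult},
\begin{equation}
\label{eq:freeze}
[\sigma Z-\sigma Z_0]+[\sigma P-\sigma P_0]\le c\eta[\sigma].
\end{equation}

\emph{Step 3: the cost of a two-valued control.} For any measurable
$\sigma:(0,T)\to\{\pm1\}$, let $w=u(b^\sigma)-\bar u$ and
$Y=F^\sigma-\bar F=h*w$. At almost every time,
\begin{equation}
\label{eq:taylor}
\begin{aligned}
w-\sigma Z&=\Psi(b^\sigma,\bar F+Y)-\Psi(b^\sigma,\bar F)\\
&=A_0'(\bar F)Y+\sigma A_1'(\bar F)Y+O(\|Y\|_H^2).
\end{aligned}
\end{equation}
By \eqref{eq:energy}, $[w-\sigma Z]\le c\sqrt\eta\,\|Y\|_2\le c\eta[w]$. With
\eqref{eq:freeze} this gives $[w]\le c[\sigma]$, and then
\begin{equation}
\label{eq:small}
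[w-\sigma Z_0]\le c\eta[\sigma],\qquad \|Y\|_2^2\le c\eta[\sigma]^2 .
\end{equation}
The equation for $q$, \eqref{eq:taylor} and $(q,Z)=0$ give
\[
\langle1,w\rangle=\langle q,\ w-A_0'(\bar F)Y\rangle
=\langle h*w,\sigma P\rangle+O(\|Y\|_2^2).
\]
By \eqref{eq:energy}, \eqref{eq:freeze} and \eqref{eq:small}, we may replace $w$
by $\sigma Z_0$ and $P$ by $P_0$ on the right, with total error
$O(\eta[\sigma]^2)$. Therefore
\begin{equation}
\label{eq:final}
J(b^\sigma)=\bar J+\big((Z_0,P_0)+O(\eta)\big)[\sigma]^2,\qquad
\bar J:=\int_{Q_T}\bar u+T(m^2+M^2).
\end{equation}

\emph{Step 4: the infimum is not attained.} By Lemma~\ref{lem:data}(b),
$(Z_0,P_0)>0$. Also $[\sigma]>0$, since $\sigma\ne0$. For small $T$,
\eqref{eq:round} and \eqref{eq:final} thus give $J(\beta)>\bar J$ for every
$\beta\in U_M$. For $\sigma_n(t)=\operatorname{sign}\sin nt$, the functions
$h*\sigma_n$ tend to $0$ pointwise and boundedly. So $[\sigma_n]\to0$ and
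$J(b^{\sigma_n})\to\bar J$. \qed

\begin{remark}
By \eqref{eq:taylor} and \eqref{eq:small}, the states of this minimizing
sequence are $\bar u+\sigma_nZ+o(1)$ in $L^2(Q_T)$, with $Z\ne0$. No subsequence
converges strongly. This contradicts the strong convergence claimed in
\cite[(11)]{ST19}, and locates the gap in that proof.
\end{remark}

% ---------------------------------------------

\section{Conclusion}

Hypotheses (H1)--(H3) guarantee neither a unique state nor an optimal control
for \eqref{eq:state}. Under (H5), one contraction and one stability estimate
give the state and an optimal time-independent control, and with (H4) they give
the necessary optimality conditions. On the whole of $U_M$ an optimum can fail
to exist even under (H1)--(H5). It does exist when $u_0$ is bounded, $f'$ is
Lipschitz, and either $\alpha$ is close to $1$ or $\lambda+\|u_0\|_\infty$ is
small. We do not claim that these sufficient conditions are the weakest possible.

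% ---------------------------------------------

\begin{thebibliography}{99}

\bibitem{AB}
A. Atangana and D. Baleanu,
New fractional derivatives with non-local and non-singular kernel:
theory and application to heat transfer model,
Thermal Science 20 (2016), no.~2, 763--769.

\bibitem{Bielecki}
A. Bielecki,
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la
th\'eorie des \'equations diff\'erentielles ordinaires,
Bull. Acad. Polon. Sci. Cl. III 4 (1956), 261--264.

\bibitem{DGGS}
K. Diethelm, R. Garrappa, A. Giusti and M. Stynes,
Why fractional derivatives with nonsingular kernels should not be used,
Fract. Calc. Appl. Anal. 23 (2020), no.~3, 610--634. arXiv:2006.15237

\bibitem{DMA}
J.-D. Djida, G. Mophou and I. Area,
Optimal control of diffusion equation with fractional time derivative with
nonlocal and nonsingular Mittag-Leffler kernel,
J. Optim. Theory Appl. 182 (2019), no.~2, 540--557.

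\bibitem{Feller}
W. Feller,
\emph{An introduction to probability theory and its applications}, Vol.~II,
2nd ed., Wiley, New York, 1971.

\bibitem{GLS}
G. Gripenberg, S.-O. Londen and O. Staffans,
\emph{Volterra integral and functional equations},
Cambridge Univ. Press, Cambridge, 1990.

\bibitem{Grisvard}
P. Grisvard,
\emph{Elliptic problems in nonsmooth domains}, Pitman, Boston, 1985.

\bibitem{HLP}
V. Hrynkiv, S. Lenhart and V. Protopopescu,
Optimal control of a convective boundary condition in a thermistor problem,
SIAM J. Control Optim. 47 (2008), no.~1, 20--39.

\bibitem{Miller}
K. S. Miller,
A note on the complete monotonicity of the generalized Mittag-Leffler function,
Real Anal. Exchange 23 (1997/98), no.~2, 753--756.

\bibitem{ST12}
M. R. Sidi Ammi and D. F. M. Torres,
Optimal control of nonlocal thermistor equations,
Internat. J. Control 85 (2012), no.~11, 1789--1801. arXiv:1206.2873

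\bibitem{ST19}
M. R. Sidi Ammi and D. F. M. Torres,
Optimal control of a nonlocal thermistor problem with ABC fractional time
derivatives, Comput. Math. Appl. (2019). arXiv:1903.07961
(numbering as in the arXiv version).

\bibitem{Stynes}
M. Stynes,
Fractional-order derivatives defined by continuous kernels are too restrictive,
Appl. Math. Lett. 85 (2018), 22--26.

\bibitem{Troltzsch}
F. Tr\"oltzsch,
\emph{Optimal control of partial differential equations},
Graduate Studies in Mathematics 112, Amer. Math. Soc., Providence, RI, 2010.

\bibitem{Young}
L. C. Young,
\emph{Lectures on the calculus of variations and optimal control theory},
Saunders, Philadelphia, 1969.

\end{thebibliography}

\end{document}
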